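\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ccG}{\mathcal{G}}
\newcommand{\ccR}{\mathcal{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{A short convergence proof for Monte Carlo with tensor-train sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Chen, Khoo and Yu for a Fokker-Planck solver that alternates between sampling and tensor-train sketching. We write the truncated pseudoinverse as the average of a resolvent over a circle, which shows at once that sketching is a Lipschitz map. The proof quotes only the inequalities of Weyl and McDiarmid. The theorem as printed is false, because its hypothesis does not control the approximation error. We prove the printed inequality with one additional term, which vanishes in the case that the original argument implicitly treats, and with an explicit dependence of the sampling constant on the contraction rate. Two examples show that neither change can be avoided.
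\end{abstract}

\maketitle

\section{Introduction}

The law of a system of many diffusing particles solves a Fokker-Planck equation in too many variables to be stored on a grid. One remedy is to represent it as a matrix product state or tensor train (MPS/TT) and to estimate the tensor cores from samples. For example, \cite{hur} determines the cores from small sketched linear systems, and \cite{tang,peng} extend this idea to tree and hierarchical networks. Chen, Khoo and Yu \cite{cky} turn it into a time-stepping method by alternating a short Monte Carlo simulation with a sketching step.

Their main result, \cite[Theorem 1]{cky}, assumes that the sketches of each propagated distribution $\phi_t$ are within relative error $\epsilon_1$ of those of a rank-$r$ MPS/TT. It asserts that, with high probability, the iterates $\phi_{\theta_t}$ approach the equilibrium $\phi^\star$ according to
\begin{equation}\label{eq:printed}
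\|\phi_{\theta_t}-\phi^\star\|_F\le a^t\|\phi_{\theta_0}-\phi^\star\|_F+2d\,\nu(\epsilon_1+\epsilon_2)\bigl(1+\nu(\epsilon_1+\epsilon_2)\bigr)^d c_G .
\end{equation}
Here $d$ is the dimension, $a<1$ is a contraction rate, $\nu(\epsilon)=2\epsilon/(1-\epsilon)$, $\epsilon_2$ is a sampling error, and $c_G$ is a product of core norms. The argument in \cite{cky}, the only one we know of, compares the computed cores with reference cores through a perturbation theorem for linear systems. It controls the noise entry by entry, with union bounds over entries, marginals and times. It does not treat the perturbation caused by truncating the singular value decomposition (SVD). In the related analyses \cite[Appendix D]{hur} and \cite[Theorem 29]{tang}, the SVD step leads to a further comparison of cores up to rotations.

Our contribution has two parts.
\begin{enumerate}
\item We simplify the proof. Rather than pass through the reference MPS/TT, we compare the output of sketching on the samples with its output on their law. The resolvent identity does this, truncation included. We need no perturbation theorem for linear systems or singular vectors, no alignment of cores, and no exact recovery theorem. Each sketch is treated as a single random vector, so the union bounds over entries and marginals also disappear.
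\item We correct the statement. Inequality \eqref{eq:printed} is false under its printed hypotheses. We prove it with the extra term $\beta/(1-a)$, where $\beta$ is the error of sketching $\phi_t$ without noise, and with a constant in $\epsilon_2$ that depends on the contraction rate. Both changes are necessary. The argument in \cite{cky} tacitly takes $\beta=0$, and in that case we obtain \eqref{eq:printed} itself.
\end{enumerate}

The tools are known. The splitting into approximation and estimation error is that of \cite{hur,peng}. The circle average is the classical formula for a reduced resolvent \cite{kato}; contour integrals are applied to singular vectors in \cite{kx} and to low-rank inverses in \cite{tv}. Our sampling bound adapts \cite[Proposition 19]{hkz}. From \cite{cky} we keep the contraction step and the replacement of one core at a time, and we prove both here.

Section~\ref{sec:background} recalls sketching, and Section~\ref{sec:framework} describes the iteration. The proof occupies Section~\ref{sec:convergence}. In Section~\ref{sec:examples}, which the proof does not use, we bound $\beta$ and give the two examples. Section~\ref{sec:conclusion} concludes.

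\section{Background and Preliminaries}\label{sec:background}

\subsection{Tensor networks and notations}

Fix integers $n\ge2$, $c\ge1$ and $d\ge 2c+1$. For $u:[n]^d\to\bbR$, the $k$-th unfolding matrix is $u(x_{1:k};x_{k+1:d})$. The rank $r=(r_1,\dots,r_{d-1})$ of $u$ lists the ranks of its unfoldings. An MPS/TT representation is written $u=\ccG_1\circ\cdots\circ\ccG_d$, where $\circ$ contracts the last index of one core with the first index of the next. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. By Cauchy--Schwarz,
\begin{equation}\label{eq:submult}
\|\ccG_1\circ\cdots\circ\ccG_d\|_F\le\prod_{k=1}^d\|\ccG_k\|_F .
\end{equation}

\subsection{Tensor-network sketching}

Let $\{b_l\}_{l=1}^n$ be an orthonormal basis of $\bbR^n$. The \emph{cluster basis} on a set of variables consists of all products $\prod_{i\in I}b_{l_i}(x_i)$, where the cluster $I$ ranges over the $c$-element subsets of these variables. If there are fewer than $c$ variables, the only cluster is the whole set. Let the columns of $S_k$ and $T_k$ be the cluster bases on $x_{1:k}$ and $x_{k:d}$, with $S_0=T_{d+1}=1$. The sketches of $u$ are
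\begin{align*}
A_k[u](\xi;\gamma)&=\sum_x S_{k-1}(x_{1:k-1},\xi)\,u(x)\,T_k(x_{k:d},\gamma), && 2\le k\le d,\\
B_k[u](\xi;x_k,\gamma)&=\sum_{x_{1:k-1},\,x_{k+1:d}} S_{k-1}(x_{1:k-1},\xi)\,u(x)\,T_{k+1}(x_{k+1:d},\gamma), && 1\le k\le d,
\end{align*}
viewed as matrices with rows indexed by $\xi$. The core determining equations are
\begin{equation}\label{eq:cde}
\ccG_1=B_1[u],\qquad A_k[u]\,\ccG_k=B_k[u]\quad(2\le k\le d).
\end{equation}
As in \cite[Remark 1]{cky}, they are solved by truncated SVD. Let $A_k[u]^+$ be the pseudoinverse of the rank-$r_{k-1}$ truncation of $A_k[u]$, with ties broken by any fixed rule. We reserve $\dagger$ for the ordinary pseudoinverse. The output of sketching is
\begin{equation}\label{eq:R}
\ccR(u):=\ccG_1[u]\circ\cdots\circ\ccG_d[u],\qquad \ccG_1[u]:=B_1[u],\quad \ccG_k[u]:=A_k[u]^+B_k[u].
\end{equation}
It has rank at most $r$. The trimming step of \cite{cky} inserts the projector onto the range of $A_k[u]^+$ in front of $\ccG_k[u]$, which leaves $\ccR(u)$ unchanged.

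To measure relative errors, let $|w|_u$ be the least $\eta\ge0$ such that
\[
\|A_k[w]\|_2\le\eta\|A_k[u]\|_2\quad\text{and}\quad\|B_k[w]\|_F\le\eta\|B_k[u]\|_F\qquad\text{for all }k,
\]
with $|w|_u=\infty$ if there is none. This quantity obeys the triangle inequality in $w$.

\subsection{Two standard inequalities}

Weyl's inequality states that the ordered singular values of two matrices of the same size satisfy $|\sigma_i(A)-\sigma_i(A')|\le\|A-A'\|_2$. McDiarmid's inequality \cite{mcd} concerns a function $Z$ of $N$ independent variables that changes by at most $h$ when any one variable is changed. It states that $\Pr(Z>\mathbb{E}Z+y)\le\exp(-2y^2/(Nh^2))$ for $y\ge0$.

\section{Framework}\label{sec:framework}

Let $P=P_{\delta t}$ be the transition matrix of the discretized dynamics over one time step, acting on distributions on $[n]^d$. Starting from $\phi_{\theta_0}$, the method of \cite{cky} performs two steps for $t=1,\dots,T$.
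\begin{enumerate}
\item Draw $N$ fresh i.i.d.\ samples from $\phi_t:=P\,\Pi(\phi_{\theta_{t-1}})$, and let $\hat\phi_t$ be their empirical distribution.
\item Set $\phi_{\theta_t}:=\ccR(\hat\phi_t)$.
\end{enumerate}
Here $\Pi$ is the Euclidean projection onto the probability simplex. The analysis in \cite{cky} treats the raw output of sketching as a probability distribution, in which case $\Pi$ does nothing. We insert it only so that Step 1 is always defined, and make no claim about its cost.

\begin{assumption}\label{ass:gap}
$P$ is reversible with respect to a distribution $\phi^\star>0$, and its eigenvalues are $1>\lambda_2^{\delta t}\ge\lambda_3^{\delta t}\ge\cdots\ge0$.
\end{assumption}

This is \cite[Assumption 1]{cky}, with reversibility and nonnegativity of the spectrum made explicit. Both hold for overdamped Langevin dynamics, and they underlie the contraction estimate quoted there. Put
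\[
\kappa:=\frac{\max\phi^\star}{\min\phi^\star},\qquad a:=\kappa\lambda_2^{\delta t},\qquad \rho:=\sqrt\kappa\,\lambda_2^{\delta t}\le a .
\]
The matrix $P$ is self-adjoint for the inner product $\sum_x f(x)g(x)/\phi^\star(x)$, in which the vectors with zero sum form the orthogonal complement of $\phi^\star$. On these vectors its norm is therefore $\lambda_2^{\delta t}$, and passing to $\|\cdot\|_F$ costs at most a factor $\sqrt\kappa$. Since $\Pi$ is nonexpansive and fixes $\phi^\star$,
\begin{equation}\label{eq:contract}
\|\phi_t-\phi^\star\|_F\le\rho\,\|\phi_{\theta_{t-1}}-\phi^\star\|_F .
\end{equation}

\section{Convergence Analysis}\label{sec:convergence}

In this section, we show that $\ccR$ is Lipschitz and that sampling moves its input only slightly. Theorem~\ref{thm:main} then follows from \eqref{eq:contract}. We begin with the hypothesis of the theorem.

\begin{defn}\label{def:ident}
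A rank-$r$ MPS/TT $u^\star=\ccG_1^\star\circ\cdots\circ\ccG_d^\star$ is a \emph{reference} if its cores solve \eqref{eq:cde} for $u^\star$, each $A_k[u^\star]$ has rank $r_{k-1}\ge1$, and $\|A_k[u^\star]^\dagger\|_2\|A_k[u^\star]\|_2\le1$. A function $u$ is \emph{$\epsilon$-identifiable} with $u^\star$ if $|u-u^\star|_{u^\star}\le\epsilon$.
\end{defn}

This is \cite[Definition 4]{cky}. The conventions on the cores and ranks are implicit there: the case $\epsilon=0$ of \cite[Lemma 3]{cky} requires both.

\begin{lemma}\label{lem:lip}
Let $u,v$ be $\epsilon$-identifiable with a reference $u^\star$, where $\epsilon<1$. Put $M=(1+\nu(\epsilon))^d\prod_k\|\ccG_k^\star\|_F$. Then $\|\ccR(u)\|_F\le M$. If $\epsilon\le1/4$, then also
\[
\|\ccR(u)-\ccR(v)\|_F\le 17\,d\,M\,|u-v|_{u^\star}.
\]
\end{lemma}

\begin{proof}
Write $g_k=\|\ccG_k^\star\|_F$ and $\eta=|u-v|_{u^\star}$, and fix $k\ge2$. Dividing $A_k[\cdot]$ and $B_k[\cdot]$ by a common constant changes neither the cores nor the relative errors. We may thus assume that all $r_{k-1}$ nonzero singular values of $A_k[u^\star]$ equal $1$, and then $\|B_k[u^\star]\|_F\le g_k$ by \eqref{eq:cde}. By Weyl's inequality, the singular values of $A_k[u]$ kept by the truncation are at least $1-\epsilon$, and the others are at most $\epsilon$. Hence
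\begin{equation}\label{eq:corenorm}
\|\ccG_k[u]\|_F\le\frac{1+\epsilon}{1-\epsilon}\,g_k=(1+\nu(\epsilon))\,g_k ,
\end{equation}
and likewise for $v$. This is immediate for $k=1$, so the first claim follows from \eqref{eq:submult}.

Now let $\epsilon\le1/4$. For real $y$, the mean of $1/(y-z)$ over the circle $|z|=1/2$ is $1/y$ if $|y|>1/2$ and $0$ if $|y|<1/2$, as one sees by expanding in a geometric series. We apply this to the eigenvalues of a symmetric matrix:
\begin{equation}\label{eq:circle}
H_u:=\begin{pmatrix}0&A_k[u]\\A_k[u]^\top&0\end{pmatrix},\qquad
\operatorname*{mean}_{|z|=1/2}\,(H_u-z)^{-1}=\begin{pmatrix}0&(A_k[u]^+)^\top\\A_k[u]^+&0\end{pmatrix}.
\end{equation}
Indeed, each singular triple $(\sigma,p,q)$ of $A_k[u]$ gives eigenvectors $(p,\pm q)$ of $H_u$ with eigenvalues $\pm\sigma$, and all remaining eigenvalues vanish. The spectra of $H_u$ and $H_v$ lie at distance at least $1/4$ from the circle, so both resolvents have norm at most $4$ on it. Averaging the identity
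\[
(H_u-z)^{-1}-(H_v-z)^{-1}=(H_u-z)^{-1}(H_v-H_u)(H_v-z)^{-1}
\]
gives $\|A_k[u]^+-A_k[v]^+\|_2\le16\eta$. Therefore
\begin{align*}
\|\ccG_k[u]-\ccG_k[v]\|_F&=\bigl\|(A_k[u]^+-A_k[v]^+)B_k[u]+A_k[v]^+B_k[u-v]\bigr\|_F\\
&\le\Bigl(16(1+\epsilon)+\frac1{1-\epsilon}\Bigr)\eta\, g_k\le17\eta\,(1+\nu(\epsilon))\,g_k .
\end{align*}
The final bound is again immediate for $k=1$. Replace the $d$ cores of $\ccR(u)$ by those of $\ccR(v)$ one at a time. By \eqref{eq:submult} and \eqref{eq:corenorm}, each replacement costs at most $17\eta M$.
\end{proof}

The next lemma bounds the sampling error. The number of clusters enters the signal and the noise in the same way, and so it cancels.

\begin{lemma}\label{lem:sample}
Let $\hat p$ be the empirical distribution of $N$ i.i.d.\ samples from a distribution $p$ on $[n]^d$, and let $s\ge0$. With probability at least $1-2de^{-s^2}$,
\[
|\hat p-p|_p\le(1+s)\sqrt{n^{2c+1}/N}.
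\]
\end{lemma}

\begin{proof}
Let $L$ be one of the $2d-1$ linear maps $A_k,B_k$. Changing the orthonormal basis $\{b_l\}$ multiplies $L[\cdot]$ on both sides by orthogonal matrices, so we may use the standard basis. Then $L[p]$ consists of $m$ blocks, one for each pair of clusters. Each block is a marginal of $p$ with at most $n^{2c+1}$ entries. The entries of $L[p]$ sum to $m$, and testing against constant unit vectors gives
\[
\|L[p]\|_2\ge m/\sqrt{mn^{2c+1}}=\sqrt{m/n^{2c+1}} .
\]
On the other hand, $L[\hat p]$ is the average of $N$ i.i.d.\ zero-one matrices, each with exactly $m$ ones. So $Z=\|L[\hat p-p]\|_F$ has $\mathbb{E}Z^2\le m/N$, and changing one sample changes $Z$ by at most $\sqrt{2m}/N$. By McDiarmid's inequality, $Z\le(1+s)\sqrt{m/N}$ except with probability at most $e^{-s^2}$. Divide the two estimates, use $\|\cdot\|_2\le\|\cdot\|_F$, and sum the failure probabilities over $L$.
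\end{proof}

Combining the two lemmas gives the corrected form of \cite[Theorem 1]{cky}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:gap} hold with $a<1$, and put
\[
K=T\binom{d}{2c+1}n^{2c+1},\qquad \epsilon_2=\frac{30}{1-\rho}\sqrt{\frac{n^{2c+1}\log K}{N}} .
\]
With probability at least $1-1/K$, the following holds. If each $\phi_t$, $1\le t\le T$, is $\epsilon_1$-identifiable with a reference $\phi_{\theta_t}^\star=\ccG_{1,t}^\star\circ\cdots\circ\ccG_{d,t}^\star$, and $\epsilon:=\epsilon_1+\epsilon_2<1$, then for $0\le t\le T$,
\begin{equation}\label{eq:main}
\|\phi_{\theta_t}-\phi^\star\|_F\le a^t\|\phi_{\theta_0}-\phi^\star\|_F+2d\,\nu(\epsilon)(1+\nu(\epsilon))^dc_G+\frac{\beta}{1-a},
\end{equation}
where
\begin{itemize}
\item $\nu(\epsilon)=2\epsilon/(1-\epsilon)$,
\item $c_G=\max_t\prod_{k=1}^d\|\ccG_{k,t}^\star\|_F$,
\item $\beta=\max_t\|\ccR(\phi_t)-\phi_t\|_F$.
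\end{itemize}
If $\epsilon\le1/4$, the factor $2d\,\nu(\epsilon)$ can be replaced by the smaller factor $4d\,\epsilon_2$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sample} at each step, conditionally on the past, with $s^2=2\log K$. Since $K\ge\max\{8,2dT\}$, we have $1+s\le3\sqrt{\log K}$, and the total failure probability is at most $2dT/K^2\le1/K$. Outside the failure event, $|\hat\phi_t-\phi_t|_{\phi_t}\le(1-\rho)\epsilon_2/10$ for all $t$. As $|\phi_t|_{\phi^\star_{\theta_t}}\le1+\epsilon_1\le2$, this gives
\begin{equation}\label{eq:noise}
|\hat\phi_t-\phi_t|_{\phi_{\theta_t}^\star}\le(1-\rho)\,\epsilon_2/5 .
\end{equation}
In particular, $\phi_t$ and $\hat\phi_t$ are both $\epsilon$-identifiable with $\phi^\star_{\theta_t}$.

Write $e_t=\|\phi_{\theta_t}-\phi^\star\|_F$, $M=(1+\nu(\epsilon))^dc_G$ and $\Delta=\max_t\|\ccR(\hat\phi_t)-\ccR(\phi_t)\|_F$. The triangle inequality and \eqref{eq:contract} give $e_t\le\Delta+\beta+\rho e_{t-1}$. Since $\rho\le a$,
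\begin{equation}\label{eq:unrolled}
e_t\le a^te_0+\frac{\Delta}{1-\rho}+\frac{\beta}{1-a}.
\end{equation}
If $\epsilon\le1/4$, Lemma~\ref{lem:lip} and \eqref{eq:noise} yield $\Delta/(1-\rho)\le4d\epsilon_2M\le2d\nu(\epsilon)M$, as claimed.

If $\epsilon>1/4$, the middle term of \eqref{eq:main} is at least $4M$, because $d\ge3$, and the first claim of Lemma~\ref{lem:lip} suffices. When $\rho\le1/2$, insert $\Delta\le2M$ in \eqref{eq:unrolled}. When $\rho>1/2$, we have $a>1/2$ and $\kappa=(a/\rho)^2<4$. For $t\ge1$, it follows that $\|\phi^\star\|_F^2\le\max\phi^\star\le4n^{-d}\le4\|\phi_t\|_F^2$. Hence $e_t\le M+2\|\phi_t\|_F\le3M+2\beta\le4M+\beta/(1-a)$.
\end{proof}

\begin{rem}
The failure probability and the dependence of $\epsilon_2$ on $n,c,d,T,N$ are those stated in \cite{cky}. The factor $1/(1-\rho)$ is at most $2$ whenever $a\le1/2$ or $\kappa\ge4$. The condition $\epsilon<1$ is needed for $\nu(\epsilon)$ to be positive and finite. The last assertion of the theorem improves on \eqref{eq:printed}: the middle term then tends to zero as $N\to\infty$ even when $\epsilon_1>0$.
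\end{rem}

\section{Approximation Error and Examples}\label{sec:examples}

In this section, we first relate $\beta$ to the MPS/TT structure of $\phi_t$. We then show that both differences between \eqref{eq:printed} and \eqref{eq:main} are forced.

\subsection{Bounds on the approximation error}

We use the following exact recovery property, a variant of \cite[Theorem 3]{hur}.

\begin{lemma}\label{lem:exact}
If $u$ has rank at most $r$ and each $A_k[u]$ has rank at least $r_{k-1}$, then $\ccR(u)=u$, and the cores $\ccG_k[u]$ solve \eqref{eq:cde}.
\end{lemma}

\begin{proof}
Factor $U_k:=u(x_{1:k-1};x_{k:d})=XY$ with inner dimension $r_{k-1}$. Both factors of $A_k[u]=(S_{k-1}^\top X)(YT_k)$ must have rank $r_{k-1}$. Thus $A_k[u]^+=(YT_k)^\dagger(S_{k-1}^\top X)^\dagger$, and so $U_k=U_kT_kA_k[u]^+S_{k-1}^\top U_k$. Contracting with $T_{k+1}$ gives $U_{k+1}T_{k+1}=(U_kT_k)\circ\ccG_k[u]$. Since $U_2T_2=\ccG_1[u]$ and $U_{d+1}T_{d+1}=u$, we get $\ccR(u)=u$. A further contraction with $S_{k-1}$ gives \eqref{eq:cde}.
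\end{proof}

\begin{corollary}
In Theorem~\ref{thm:main}, $\beta=0$ if and only if every $\phi_t$ has rank at most $r$, and then \eqref{eq:main} is \eqref{eq:printed}. In general,
\[
\beta\le\max_t\|\phi_t-\phi_{\theta_t}^\star\|_F+17d\,\epsilon_1(1+\nu(\epsilon_1))^dc_G .
\]
\end{corollary}

\begin{proof}
Since $\epsilon_1<1$, Weyl's inequality shows that $A_k[\phi_t]$ has rank at least $r_{k-1}$. The first claim follows from Lemma~\ref{lem:exact} and the fact that $\ccR(\phi_t)$ has rank at most $r$. The same lemma gives $\ccR(\phi^\star_{\theta_t})=\phi^\star_{\theta_t}$. Now apply Lemma~\ref{lem:lip} to $\phi_t$ and $\phi^\star_{\theta_t}$, using its second claim if $\epsilon_1\le1/4$ and its first claim otherwise.
\end{proof}

In the two examples, the state space is $\{\pm1\}^4$, $c=1$ and $r=(1,1,1)$. The iteration starts from the uniform distribution $u_0$, which has $\|u_0\|_F=1/4$. For a product distribution $p$, the matrices $A_k[p]$ have rank one. By Lemma~\ref{lem:exact}, $p$ is then a reference with cores $\ccG_k[p]$.

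\subsection{A correlation that the sketches cannot see}

The proof in \cite{cky} applies a bound on the output of sketching to $\phi_t$ itself. This step fails because identifiability constrains only low-order marginals. Let $\chi(x)=x_1x_2x_3x_4$, and for $0<\tau<1$ and $0\le\lambda<1$ set
\[
\phi^\star=(1+\tau\chi)u_0,\qquad P=\lambda I+(1-\lambda)\phi^\star\mathbf 1^\top .
\]
Assumption~\ref{ass:gap} holds, with $a=\lambda(1+\tau)/(1-\tau)$. Every entry of a sketch involves at most three variables, so all sketches of $\chi$ vanish.

First take $\lambda=0$. Then $a=0$, and $\phi_t=\phi^\star$ is $0$-identifiable with $u_0$ for all $t\ge1$. The right side of \eqref{eq:printed} therefore tends to zero as $N\to\infty$. However, the first unfolding of $\phi^\star$ has singular values $1/4$ and $\tau/4$, while $\phi_{\theta_t}$ has rank at most one. By Weyl's inequality, $\|\phi_{\theta_t}-\phi^\star\|_F\ge\tau/4$ for every $N$ and every outcome. So \eqref{eq:printed} is false, whether or not the iterates are normalized.

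Next take $\lambda>0$, fix $T$, and let $N\to\infty$. The map $\ccR$ depends only on the sketches, and it is continuous at $u_0$ by Lemma~\ref{lem:lip}. By induction on $t$ and Lemma~\ref{lem:sample}, we have $\phi_t\to(1+(1-\lambda)\tau\chi)u_0$ and $\phi_{\theta_t}\to u_0$ in probability. Any fixed $\epsilon_1\in(0,1)$ is thus admissible with probability tending to one, with reference $u_0$, and
\[
\beta\to(1-\lambda)\tau/4,\qquad\|\phi_{\theta_T}-\phi^\star\|_F\to\tau/4 .
\]
Taking $T$ large and $\epsilon_1$ small, we see that the coefficient of $\beta$ in \eqref{eq:main} must be at least $1/(1-\lambda)$. Letting $\tau\to0$ with $a$ fixed gives $\lambda\to a$. Hence $1/(1-a)$ cannot be replaced by any smaller function of $a$.

\subsection{Accumulation of sampling noise}

The induction in \cite[Lemma 2]{cky} omits the geometric series that appears in \eqref{eq:unrolled}. We show that the constant in $\epsilon_2$ cannot be absolute, even when $\epsilon_1=\beta=0$.

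Fix $T\ge2$ and $\lambda=1-1/T$. Let $P$ resample $x_1$ uniformly with probability $1-\lambda$, and always resample $x_2,x_3,x_4$ uniformly. Then $\phi^\star=u_0$ and $a=\rho=\lambda$. Each $\phi_t=(1+m_tx_1)u_0$ is a product distribution, hence its own reference, so $\epsilon_1=\beta=0$. We have $m_1=0$ and $m_{t+1}=\lambda F(\hat\phi_t)$, where $F(p)$ is the mean of $x_1$ under $\Pi(\ccR(p))$.

Near $u_0$, the map $\ccR$ is smooth by \eqref{eq:circle} and $\Pi$ is affine, so $F$ is smooth. Differentiating $F((1+mx_1)u_0)=m$ shows that $\nabla F(u_0)$, viewed as a function of $x$, has covariance $1$ with $x_1$ under $u_0$. Its variance $\sigma^2$ is therefore at least $1$. Let $N\to\infty$. As before, $\phi_t\to u_0$ in probability. By Taylor's formula and the central limit theorem, the law of $\sqrt N(F(\hat\phi_t)-m_t)$ given the past tends to $\mathcal N(0,\sigma^2)$. Thus $\sqrt N\,m_{T+1}$ converges in law to a centered Gaussian of variance
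\[
\sigma^2\sum_{j=1}^T\lambda^{2j}\ge T/16 .
\]
By \eqref{eq:contract}, $\|\phi_{\theta_T}-\phi^\star\|_F\ge|m_{T+1}|/4$. For large $N$, the error therefore exceeds $\sqrt{T/N}/16$ with probability at least $0.3$. Meanwhile $c_G$ tends to $\prod_k\|\ccG_k[u_0]\|_F$, which does not depend on $T$. With an absolute constant in $\epsilon_2$, inequality \eqref{eq:printed} would bound the error by $O(\sqrt{\log T/N})$ with probability $1-O(1/T)$. This is impossible for large $T$.

\section{Conclusion}\label{sec:conclusion}

In this paper, we derive the convergence of Monte Carlo with MPS/TT sketching from one Lipschitz estimate and one concentration estimate. In the proof, identifiability serves only to separate the retained singular values from the discarded ones and to bound the cores. The approximation error is a separate quantity, which closeness of low-order marginals cannot control.

Two limitations are inherited from \cite{cky}. The reference sketches must have condition number one, and $c_G$ may be much larger than the norm of the solution. It would be useful to identify dynamics for which $\beta$ and $c_G$ can be bounded directly from the potential.

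\end{document}
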